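\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}

\title{Short Proofs of NP-completeness for\\
Committee Selection with Attribute Approvals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study committee elections in which each candidate has $d$ attributes and
voters approve attribute values. Kagita, Pujari, Padmanabhan and Kumar
introduced this model, together with simple and compound justified
representation. We give short proofs of their NP-completeness results, with
the committee size as part of the input. For every fixed $d\ge2$, it is
NP-complete to decide whether some committee provides compound justified
representation. For every fixed $d\ge1$, it is NP-complete to decide whether
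some justified committee reaches a given approval score, or a given
satisfaction approval score. The proofs use elections with as many seats as
voters. In such elections, the first problem expresses satisfiability with no
auxiliary voters or candidates, and the other two express exact cover with
four auxiliary voters and a set of identical filler candidates.
\end{abstract}

\noindent\textbf{Keywords:} multi-winner voting, attribute approvals,
justified representation, NP-completeness

\section{Introduction}

Justified representation (JR) asks that a committee should not ignore a large
group of voters who agree on a candidate~\cite{aziz2017}. Kagita et
al.~\cite{kagita2019} carried this requirement over to elections in which
voters approve attributes of candidates. It then takes two forms.
\emph{Simple} justified representation (SJR) lets a group be represented on
any dimension. \emph{Compound} justified representation (CJR) requires
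representation on each dimension on which the group agrees. Their main
complexity results state that two tasks are NP-complete: deciding whether a
CJR committee exists, and selecting a justified committee with the highest
approval voting (AV) or satisfaction approval voting (SAV) score.

The reductions in~\cite{kagita2019} start from set cover, and they enforce the
covering of each element through specially built groups of voters. For CJR
(Lemma~7 there), this takes $k-1$ auxiliary blocks of voters, where $k$ is the
committee size, and four families of auxiliary candidates. For AV (Lemma~8
there), it takes two auxiliary blocks of voters and an auxiliary candidate for
every element. In both cases the equivalence is left to the reader. The SAV
result is stated as an extension of the AV result.

The AV problem with a single attribute has been studied separately. Bredereck
et al.~\cite{bredereck2019} showed it to be NP-hard. The shortest proof that
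we have seen is that of Elkind et al.~\cite[Lemma~4.2]{elkind2024}, who also
obtain inapproximability.\footnote{We know the result of~\cite{bredereck2019}
through the accounts in~\cite{kagita2019,elkind2024}, and have not compared
our proof with the one there.} They use two voters per seat and a block of
dummy voters who approve dummy candidates. They then prove, by matching upper
and lower bounds, a formula for the optimal score in terms of the smallest
edge dominating set of a graph. Dong~\cite{dong2026} proves, by a longer
reduction from exact cover, the stronger result that finding a Pareto optimal
JR committee is NP-hard. Teh~\cite{teh2026} proves hardness of welfare
maximization under JR in temporal voting.

Our proofs borrow from this work. Aziz and Lee~\cite[Proposition~2]{azizlee}
used more seats than voters to turn a variant of JR into a covering condition,
in a model where quotas force dummy candidates into the committee; see
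also~\cite[Remark~3.5]{teh2026}. Our filler candidates are a variant of their
dummy candidates and of those in~\cite{elkind2024}. Encoding a truth
assignment as a choice of one literal from each pair is standard, and
satisfiability has been used for a different JR problem in~\cite{tao2024}.

\paragraph{Contributions}
We prove the following statements, with $k$ as part of the input.
\begin{enumerate}
\item For every fixed $d\ge2$, deciding whether a CJR committee exists is
NP-complete on instances with $k\ge2$ (Lemma~\ref{lem:cjr}).
\item For every fixed $d\ge1$, deciding whether an SJR committee reaches a
given AV score is NP-complete on instances with $k\ge3$. The same holds with
CJR in place of SJR, and with SAV in place of AV (Lemmas~\ref{lem:av}
and~\ref{lem:sav}).
\end{enumerate}
These cover all the ranges of $k$ and $d$ in the NP-completeness results
of~\cite{kagita2019}. The conditions $k\ge2$ and $k\ge3$, here and there, have
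to be read as restrictions on the input: for constant $k$, trying all
committees takes polynomial time.

The statements are known, and our contribution is the simpler argument. With
one voter per seat, no groups of voters have to be built. The CJR reduction
becomes a transcription of a CNF formula. In the AV reduction, the threshold
is the highest score of any committee, so no trade-off between score and
representation has to be analyzed. The lemmas rely only on the NP-completeness
of satisfiability and of exact cover by 3-sets.

Section~\ref{sec:model} recalls the model and the two scores.
Section~\ref{sec:jr} defines justified representation and contains the proofs.
Section~\ref{sec:concl} discusses their scope.

\section{Attribute Approval Voting}\label{sec:model}

We follow the notation of~\cite{kagita2019}. An election has voters
$V=\{v_1,\dots,v_n\}$, a set $C$ of candidates, and a committee size
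$k\le|C|$. On each dimension $j\in\{1,\dots,d\}$, a candidate $c$ has a value
$c[j]$ in a domain $D^j$, and voter $v_i$ casts a ballot $C_i^j\subseteq D^j$.
All these sets are listed in the input. For $X\subseteq C$ we write
$X^j=\{c[j]:c\in X\}$. A \emph{committee} is a set $W\subseteq C$ with
$|W|=k$.

\smallskip
\noindent\textbf{Approval Voting (AV) --} The AV score counts the approvals
received by the attributes of the members, averaged over the
dimensions:\footnote{A second expression in~\cite{kagita2019} counts a value
only once when several members share it. The two agree, up to the factor $d$,
in all the elections that we construct.}
\[
AV(W)=\frac1d\sum_{c\in W}\sum_{j=1}^d\bigl|\{i: c[j]\in C_i^j\}\bigr|.
\]

\noindent\textbf{Satisfaction Approval Voting (SAV) --} The SAV score
normalizes the contribution of each voter. Terms with denominator zero are
omitted:
\[
SAV(W)=\sum_{i=1}^n
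\frac{\sum_{j=1}^d|W^j\cap C_i^j|}
{\min\bigl(\sum_{j=1}^d|C^j\cap C_i^j|,\;kd\bigr)}.
\]

In every election that we construct, $D^j=C$ and $c[j]=c$ for all $c$ and $j$.
Thus $W^j=W$, and ballots are simply sets of candidates. If moreover each
voter $v_i$ casts the same nonempty ballot $C_i$ on all dimensions, then
\begin{equation}\label{eq:scores}
AV(W)=\sum_{i=1}^n|W\cap C_i|,
\qquad
SAV(W)=\sum_{i=1}^n\frac{|W\cap C_i|}{\min(|C_i|,k)}.
\end{equation}

\section{Justified Representation}\label{sec:jr}

A group $V'\subseteq V$ is \emph{cohesive on dimension $j$} if $|V'|\ge n/k$
and $\bigcap_{v_i\in V'}C_i^j\ne\emptyset$. A committee $W$ \emph{represents}
$v_i$ \emph{on dimension $j$} if $W^j\cap C_i^j\ne\emptyset$.

\begin{Definition}[\cite{kagita2019}]
A committee provides SJR if every group that is cohesive on some dimension has
a member who is represented on some dimension.
\end{Definition}

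\begin{Definition}[\cite{kagita2019}]
A committee provides CJR if, for every $j$, every group that is cohesive on
dimension $j$ has a member who is represented on dimension $j$.
\end{Definition}

\begin{Proposition}\label{prop:np}
Given a committee, one can check SJR and CJR and compute both scores in
polynomial time. Hence all the decision problems below are in NP.
\end{Proposition}

\begin{proof}
CJR fails exactly when, for some $j$ and some $a\in D^j$, at least $n/k$
voters approve $a$ on dimension $j$ and are unrepresented on dimension $j$.
For SJR, count instead those who approve $a$ on dimension $j$ and are
unrepresented on every dimension. The scores are sums of polynomially many
explicit fractions.
\end{proof}

\begin{Lemma}\label{lem:one}
Suppose that $n=k$ and that all ballots $C_i^j$ are nonempty. Then $W$
provides SJR if and only if it represents every voter on some dimension, and
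$W$ provides CJR if and only if it represents every voter on every dimension.
\end{Lemma}

\begin{proof}
Since $n/k=1$, each single voter is a cohesive group on every dimension, so
the conditions are necessary. Every cohesive group contains a voter, so they
are sufficient.
\end{proof}

\begin{Lemma}\label{lem:cjr}
Fix $d\ge2$. Given an election with $k\ge2$, it is NP-complete to decide
whether some committee provides CJR.
\end{Lemma}

\begin{proof}
We reduce from satisfiability of a CNF formula with nonempty clauses, which is
NP-complete~\cite{gj}. After adding unused variables and repeating clauses,
the formula has variables $x_1,\dots,x_k$ and clauses $K_1,\dots,K_k$ for some
$k\ge2$. The candidates are the $2k$ literals. There are $k$ seats and $k$
voters, with ballots
\[
C_i^1=\{x_i,\neg x_i\},\qquad C_i^2=\dots=C_i^d=K_i .
\]
By Lemma~\ref{lem:one}, $W$ provides CJR if and only if it meets every pair
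$\{x_i,\neg x_i\}$ and every clause $K_i$. The $k$ pairs are disjoint and
$|W|=k$, so the first condition says that $W$ is the set of true literals of a
truth assignment. The second says that this assignment satisfies the formula.
Thus the CJR committees are exactly the satisfying assignments.
\end{proof}

\subsection{Justified Committee with highest (S)AV}

As in~\cite{kagita2019}, we treat the selection of a justified committee with
the highest score as a decision problem with a threshold $\tau$. We reduce
from \emph{exact cover by 3-sets} (X3C), which is NP-complete~\cite{gj}: given
a set $U$ of $3q\ge3$ elements and a family of triples from $U$, decide
whether $q$ of the triples cover $U$. We may assume that every element lies in
some triple. In particular, there are at least $q$ triples.

\subsubsection{Justified committee with highest AV}

\begin{Lemma}\label{lem:av}
Fix $d\ge1$. Given an election with $k\ge3$ and a number $\tau$, it is
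NP-complete to decide whether some committee $W$ provides SJR and has
$AV(W)\ge\tau$. The same holds for CJR.
\end{Lemma}

\begin{proof}
The voters are the elements of $U$ and four extra voters, and $k=n=3q+4$. The
candidates are the triples and $k-q$ \emph{fillers}. On every dimension, each
element approves the triples that contain it, and each extra voter approves
the fillers. Put $\tau=4k-q$.

By~\eqref{eq:scores}, a filler contributes $4$ to the score and a triple
contributes $3$. A committee with $f$ fillers therefore scores $3k+f$, so it
reaches $\tau$ exactly when it consists of all $k-q$ fillers and $q$ triples.
Such a committee represents the extra voters. By Lemma~\ref{lem:one}, it
provides SJR, or equivalently CJR, if and only if its $q$ triples cover $U$.
\end{proof}

\subsubsection{Justified committee with highest SAV}

\begin{Lemma}\label{lem:sav}
Fix $d\ge1$. Given an election with $k\ge3$ and a rational number $\tau$, it
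is NP-complete to decide whether some committee $W$ provides SJR and has
$SAV(W)\ge\tau$. The same holds for CJR.
\end{Lemma}

\begin{proof}
In the election of Lemma~\ref{lem:av}, replace each triple by $k$ candidates,
each approved by the three elements of that triple. Put $\tau=4+3q/k$. Every
element now approves at least $k$ candidates. By~\eqref{eq:scores}, a copy of
a triple contributes $3/k$, and a filler contributes the larger amount
$4/(k-q)$. So a committee reaches $\tau$ exactly when it consists of all the
fillers and $q$ copies of triples. By Lemma~\ref{lem:one}, such a committee
provides SJR, or equivalently CJR, if and only if those triples cover $U$.
\end{proof}

\section{Conclusions and Discussion}\label{sec:concl}

We have derived the NP-completeness results of~\cite{kagita2019}, with $k$ in
the input, from elections with one voter per seat. The proofs give a little
more than the statements.

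First, in Lemmas~\ref{lem:av} and~\ref{lem:sav} the threshold is the highest
score of any committee. It is therefore NP-hard even to decide whether the
ties of AV, or of SAV, can be broken in favor of a justified committee.

Second, the hardness is not peculiar to $n=k$. If each voter is replaced by
$r$ copies, then the copies form a cohesive group of size $n/k=r$, the
conclusion of Lemma~\ref{lem:one} still holds, and all scores are multiplied
by $r$. So the results hold for every fixed positive integer value of $n/k$.

Third, Lemma~\ref{lem:sav} also holds if the denominators of SAV are not
capped, as in the original rule of Brams and Kilgour~\cite{brams2014}. X3C
remains NP-complete when every element lies in exactly three
triples~\cite{gonzalez1985}. On such instances a copy of a triple contributes
$1/k$, and the same proof works with $\tau=4+q/k$.

We have not revisited the results of~\cite{kagita2019} on unanimity and on the
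greedy rule. Our reductions also make no claim about approximation, for which
see~\cite{elkind2024}, or about parameterized complexity in $k$, since $k$
grows with the size of the instance.

\end{document}
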